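# The critical number of random features for general spectral methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many random features does a given kernel need on a given data distribution? Existing general answers are sufficient conditions. For kernels that are sums of $p$ integral kernels, such as neural tangent kernels, they grow linearly in $p$. We give an answer that holds for every bounded feature law and every input distribution. It is a *critical width*, defined by one operator inequality in a single random feature. Below it, gradient descent cannot follow the learning curve of the exact kernel. Above its sum over dyadic scales, spectral methods keep the kernel's guarantees for every target. The two thresholds agree up to constants when the critical width grows polynomially, and always up to one logarithm. We also find the exact order of the loss in regularized risk for each target. As applications, the tangent kernel of a ReLU network on the sphere has critical width of order $\mathcal N(\lambda)/d$, where $\mathcal N$ is the effective dimension, and the Gaussian kernel on bounded inputs needs only $\mathcal N(\lambda)\lambda^{-o(1)}$ plain Fourier features.

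## 1 Introduction

Random features replace a kernel by an average of $M$ random terms (Rahimi and Recht, 2007). They make kernel methods affordable on large samples. They also describe networks in the neural tangent kernel (NTK) regime, where $M$ is the width. In both roles, one wants the smallest $M$ that preserves the accuracy of the exact kernel at a regularization level $\lambda$.

Rudi and Rosasco (2017) showed that $M\gtrsim\lambda^{-1}\log n$ suffices for well-specified ridge regression, and Lanthaler and Nelsen (2023) removed the logarithm. The factor $\lambda^{-1}$ may be replaced by the supremum $\mathcal F_\infty(\lambda)$ of the ridge leverage function (Bach, 2017; Rudi and Rosasco, 2017; Avron et al., 2017). Conditions of this kind are still used in recent work (Wang, 2026). Nguyen and Mücke (2025, 2026) treated general spectral methods and operator-valued kernels in which each draw contributes $p$ features. They require $M\gtrsim p\lambda^{-1}\log n$. For an NTK, $p$ is about the input dimension, and they ask whether the dependence on the dimension can be reduced.

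Much less is known about necessity. Bach (2017) gives lower bounds from the eigenvalues, and Avron et al. (2017) construct a hard data set for two-sided spectral approximation. Defilippis et al. (2024) compute the risk of ridge regression precisely, under a concentration assumption that excludes many nonlinear features. To our knowledge, no condition was known to be both necessary and sufficient for general features.

**Contribution.** We identify such a condition. Clip the leverage operator of one random feature at a level $s$. The critical width is the smallest $s$ at which the clipped feature still carries a fixed fraction of the regularized kernel in every direction.

Theorem 3.5 shows that this number governs the feature complexity, with absolute constants that do not involve $p$. Theorem 3.6 gives the order of the remaining loss for each target. Theorem 3.7 and Corollary 3.8 transfer both results to learning from $n$ samples. Sections 4 and 5 evaluate the critical width for tangent kernels and Fourier features, where it can be far smaller than the bounds above.

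*Table 1: Conditions on $M$ for well-specified targets.*

| Reference | Number of features | Features | Type |
|---|---|---|---|
| Rudi and Rosasco (2017) | $\mathcal F_\infty(\lambda)\log n$ | scalar | sufficient |
| Lanthaler and Nelsen (2023) | $\lambda^{-1}$ | vector-valued | sufficient |
| Nguyen and Mücke (2025, 2026) | $p\lambda^{-1}\log n$ | vector-valued, $p$ per draw | sufficient |
| Defilippis et al. (2024) | from the spectrum | concentrated | sharp, for ridge regression |
| This paper | critical width | vector-valued, any $p\le\infty$ | sufficient and necessary |

Section 2 describes the setting and Section 3 states the main results. The applications follow in Sections 4 and 5, and all proofs are in the appendix.

**Notation.** We write $\preceq$ for the order of self-adjoint operators, identify a scalar with that multiple of the identity, and put $h\otimes h=\langle\cdot,h\rangle h$. Norms of functions are taken in $L^2=L^2(\rho_X;\mathcal Y)$. On $\mathcal Y^n$ we use $\|y\|_n^2=\frac1n\sum_j\|y_j\|^2$, and $\|g\|_n$ is this norm of $(g(x_j))_j$. The symbols $\lesssim$ and $\simeq$ hide constant factors.

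## 2 Setup

Let $(x_j,y_j)_{j\le n}$ be i.i.d. from a distribution $\rho$ on $\mathcal X\times\mathcal Y$, where $\mathcal Y$ is a separable Hilbert space. The input law is $\rho_X$ and the regression function is $g_\rho(x)=\mathbb E[y\mid x]$.

### 2.1 Kernel methods with random features

As in Nguyen and Mücke (2025), the kernel has the form
$$K(x,\tilde x)=\sum_{i=1}^p\int\varphi^{(i)}(x,\omega)\otimes\varphi^{(i)}(\tilde x,\omega)\,d\pi(\omega),$$
with measurable $\mathcal Y$-valued features. We allow $p=\infty$. Draw $\omega_1,\dots,\omega_M$ i.i.d. from $\pi$, independently of the data. For a square-summable coefficient vector $\theta$, put
$$\Phi(x)\theta=M^{-1/2}\sum_{m,i}\theta_{mi}\,\varphi^{(i)}(x,\omega_m).$$

### 2.2 Kernel-induced operators and spectral regularization functions

Let $S\theta=\Phi(\cdot)\theta\in L^2$ and $\hat S\theta=(\Phi(x_j)\theta)_j\in\mathcal Y^n$. Set $\Sigma=S^*S$ and $\hat\Sigma=\hat S^*\hat S$. On $L^2$ define
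$$A(\omega)=\sum_{i}\varphi^{(i)}(\cdot,\omega)\otimes\varphi^{(i)}(\cdot,\omega),\qquad L=\mathbb EA,\qquad L_M=\frac1M\sum_{m=1}^MA_m=SS^*,$$
where $A_m=A(\omega_m)$. Thus $L$ is the integral operator of $K$. Throughout, $0<\lambda\le\|L\|$ and
$$G=L+\lambda,\qquad P_\infty=\lambda G^{-1},\qquad P_M=\lambda(L_M+\lambda)^{-1},\qquad\mathcal N(\lambda)=\operatorname{tr}(LG^{-1}).$$
The *regularized risks* of a target $g\in L^2$ are
$$\mathcal R_M(g)=\min_\theta\big\{\|g-S\theta\|^2+\lambda\|\theta\|^2\big\}=\langle g,P_Mg\rangle,\qquad\mathcal R_\infty(g)=\langle g,P_\infty g\rangle .$$
The second is the same minimum taken over the RKHS of $K$.

**Definition 2.1 (Regularization function).** A family $\phi_\lambda:[0,\kappa^2]\to\mathbb R$ is a regularization function with qualification $\nu$ if
$$(t+\lambda)|\phi_\lambda(t)|\le D,\qquad|1-t\phi_\lambda(t)|\le c_\nu\Big(\frac\lambda{t+\lambda}\Big)^\nu .$$
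Here $\kappa$ is the bound in Assumption 3.1. The estimator is $S\theta_\lambda$, with $\theta_\lambda=\phi_\lambda(\hat\Sigma)\hat S^*y$.

Up to constants, these are the usual conditions. They cover Tikhonov regularization, gradient descent, and the Heavy-Ball and Nesterov methods (Blanchard and Mücke, 2018; Pagliana and Rosasco, 2019).

**Example (Gradient descent).** Let $\theta_0=0$ and $\theta_{k+1}=\theta_k-\alpha(\hat\Sigma\theta_k-\hat S^*y)$, with $0<\alpha\le\kappa^{-2}$. Running $T$ steps corresponds to $\lambda=1/(\alpha T)$. We measure the learning curve by its mean height
$$\mathcal E_T=\frac1T\sum_{k<T}\mathbb E\|g_\rho-S\theta_k\|^2 .$$

## 3 Main Results

### 3.1 Assumptions and Main Results

**Assumption 3.1 (Kernel).** $\sum_i\|\varphi^{(i)}(x,\omega)\|_{\mathcal Y}^2\le\kappa^2$ for all $x$ and $\omega$.

This is assumed throughout. The next two assumptions enter only when we learn from samples.

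**Assumption 3.2 (Data distribution).** $\mathbb E[\|y\|_{\mathcal Y}^2\mid x]\le Q^2$ almost surely.

**Assumption 3.3 (Source condition and effective dimension).** $g_\rho=L^rh$ with $r>0$ and $\|h\|\le R$. Moreover $\mathcal N(\lambda)\le c_b\lambda^{-b}$, with $b\in[0,1]$ and $2r+b>1$.

We call $Y=G^{-1/2}AG^{-1/2}$ the *leverage operator* of a draw. Its trace is the ridge leverage function, so $\mathbb E\operatorname{tr}Y=\mathcal N(\lambda)$ and $\operatorname{ess\,sup}\operatorname{tr}Y=\mathcal F_\infty(\lambda)$. Note that $P_\infty+\mathbb EY=1$.

**Definition 3.4 (Critical width).** For a tolerance $a\ge2$, let
$$\mathcal M_a(\lambda)=\min\Big\{s\ge1:\ P_\infty+\mathbb E\big[sY(Y+s)^{-1}\big]\succeq\frac1a\Big\},\qquad\overline{\mathcal M}_a(\lambda)=\sum_{k\ge0:\ 2^k\lambda\le\|L\|}\mathcal M_a(2^k\lambda).$$

The operator $sY(Y+s)^{-1}$ is within a factor two of $\min\{Y,s\}$. By Proposition A.3, $\mathcal M_a(\lambda)$ is nonincreasing in $a$ and in $\lambda$, and
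$$\frac{\#\{\text{eigenvalues of }L\text{ that are}\ge2a\lambda\}}{2ap}\le\mathcal M_a(\lambda)\le1\vee\operatorname{ess\,sup}\|Y\|\le\frac{\kappa^2}\lambda.\tag{3.1}$$

**Theorem 3.5.** *Let $a\ge2$.*

*(i) If $M\ge5a\,\overline{\mathcal M}_a(\lambda)$, then $\mathbb E\mathcal R_M(g)\le4a\,\mathcal R_\infty(g)$ for all $g\in L^2$.*

*(ii) If $\mathbb E\mathcal R_M(g)\le a\,\mathcal R_\infty(g)$ for all $g\in L^2$, then $M\ge\mathcal M_{6a}(\lambda)$.*

Above the threshold, the remaining loss is again described by a single draw. With $z=G^{-1}g$, put
$$\mathcal D_M(g)=\lambda\,\mathbb E\big\langle(A-L)z,\,(A+MG)^{-1}(A-L)z\big\rangle .$$

**Theorem 3.6.** *If $M\ge15a\,\overline{\mathcal M}_a(\lambda)$, then for all $g\in L^2$,*
$$\tfrac14\,\mathcal D_M(g)\le\mathbb E\mathcal R_M(g)-\mathcal R_\infty(g)\le60a\,\mathcal D_M(g).$$
*The lower bound holds for every $M$.*

The next theorem links the regularized risk to prediction from samples, in both directions.

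**Theorem 3.7.** *Let Assumption 3.2 hold, let $n\ge2$, and let $n\lambda\ge C_0\kappa^2\log n$ for an absolute constant $C_0$. Put $V=Q^2(\mathcal N(\lambda)+1)/n$.*

*(i) Every method with qualification $\frac12$ satisfies*
$$\mathbb E\big[\|g_\rho-S\theta_\lambda\|^2+\lambda\|\theta_\lambda\|^2\big]\le C\big(\mathbb E\mathcal R_M(g_\rho)+V\big),$$
*where $C$ depends only on $D$ and $c_{1/2}$.*

*(ii) Gradient descent with $\lambda=1/(\alpha T)$ satisfies, with an absolute constant $C$,*
$$\tfrac1{33}\big(\mathbb E\mathcal R_M(g_\rho)-8Q^2n^{-2}\big)\le\mathcal E_T\le C\big(\mathbb E\mathcal R_M(g_\rho)+V\big).$$

*(iii) Let $g_\rho=L^rh$ with $r>\frac12$ and $\|h\|\le R$, and let $M\ge15a\,\overline{\mathcal M}_a(\lambda)$. Put $\mathcal D_{M,r}=\sup_{\|h'\|\le1}\mathcal D_M(L^rh')$. Every method with qualification $\lceil r\rceil$ satisfies*
$$\mathbb E\|g_\rho-S\theta_\lambda\|^2\le C\Big(\lambda^{2r}+\mathcal D_{M,r}+\frac{\mathcal N(\lambda)+1}n\Big),$$
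*where $C$ depends only on $a,r,R,Q,\kappa$ and the constants of the method.*

**Corollary 3.8.** *Let Assumptions 3.2 and 3.3 hold, let $\lambda\simeq n^{-1/(2r+b)}$, and let $n$ be large.*

*(i) If $r\le\frac12$ and $M\ge5a\,\overline{\mathcal M}_a(\lambda)$, both upper bounds in Theorem 3.7(i) and (ii) are $O(n^{-2r/(2r+b)})$.*

*(ii) If $r>\frac12$, $M\ge15a\,\overline{\mathcal M}_a(\lambda)$ and $\mathcal D_{M,r}\lesssim\lambda^{2r}$, the same rate holds in Theorem 3.7(iii).*

*(iii) Conversely, let $r=\frac12$ and $R=1$. Suppose that for every such target, either gradient descent has $\mathcal E_T\le a\lambda$, or some estimator $\tilde\theta$ has $\mathbb E[\|g_\rho-S\tilde\theta\|^2+\lambda\|\tilde\theta\|^2]\le a\lambda$. Then $M\ge\mathcal M_{204a}(\lambda)$.*

**Discussion.**

- The rate $n^{-2r/(2r+b)}$ is the minimax benchmark for exact kernel methods (Caponnetto and De Vito, 2007; Blanchard and Mücke, 2018). The lower bounds on $M$ hold for each feature law and each $\rho_X$ separately. The bound for gradient descent involves only the prediction error.

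- We always have $\overline{\mathcal M}_a(\lambda)\le(1+\log_2(\|L\|/\lambda))\,\mathcal M_a(\lambda)$. Suppose that $\mathcal M_a(t)\lesssim(\lambda/t)^\gamma\mathcal M_a(\lambda)$ on $[\lambda,\|L\|]$ for some $\gamma>0$. Then $\overline{\mathcal M}_a\simeq\mathcal M_a$, and the two parts of Theorem 3.5 match up to constants in $M$ and in the tolerance.

- Without such growth, the spectra of the clipped means do not determine the logarithm. Take a single feature that is uniform either on an orthonormal basis or on the unit sphere of a $d$-dimensional space. Both laws have the same clipped means, hence the same $\mathcal M_a$. The first has $\mathbb EP_M\succeq(1-1/d)^M$, so it needs $M\gtrsim d\log(1/(ad\lambda))$. For the second, $M=2d+2$ gives tolerance $3$ for all $\lambda$, by Jensen's inequality and the mean of the inverse Wishart law.

- By (3.1) and Proposition A.5, the conditions of Corollary 3.8(i) and (ii) always hold when $M\gtrsim\lambda^{-e}$. Here $e=1$ for $r\le\frac12$, $e=1+b(2r-1)$ for $r\in[\frac12,1]$, and $e=2r+b-1$ for $r>1$. So the feature counts of Nguyen and Mücke (2025) suffice, in expectation, without the factors $p$ and $\log n$.

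- For $r>\frac12$, Theorem 3.6 shows that $\mathcal D_M$ is the exact price in regularized risk. For the prediction error we prove its necessity only in the situation of Remark A.1.

## 4 Application to Neural Operators

### 4.1 Two-layer neural operators

In the two-layer neural operator of Nguyen and Mücke (2024, 2025), an input function $u$ is mapped to a field $J(u)(x)\in\mathbb R^d$. Each neuron then computes $\sigma(\langle\omega,J(u)(x)\rangle)$. The output space is $\mathcal Y=L^2(\mu)$. The NTK has the $p=d+1$ features
$$\sigma(\langle\omega,J(u)\rangle),\qquad\tau\,\sigma'(\langle\omega,J(u)\rangle)\,J(u)^{(i)},\quad i=1,\dots,d,$$
where $\tau>0$ is the scale of the output weights. Assume $\|J(u)(x)\|\le1$, and let $C_J=\mathbb E_u\int J(u)J(u)^\top d\mu$.

**Proposition 4.1.** *Let $\sigma\in C^1$ be odd and bounded, with $|\sigma'|\le1$. Let $\omega$ be standard Gaussian or uniform on the unit sphere, with $d\ge2$. Then for every input law and $a=2(1+\tau^{-2})$,*
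$$\mathcal M_a(\lambda)\le1\vee\tau^2\|C_J\|/\lambda .$$

For $r=\frac12$ and $b=1$, the rate $n^{-1/2}$ is therefore attained with $M\gtrsim\sqrt n\,\|C_J\|+\log n$ neurons. If $C_J$ is nearly isotropic, this is $\sqrt n/d+\log n$, compared with the earlier $d\sqrt n\log n$.

### 4.2 The ReLU tangent kernel on the sphere

Let $x$ be uniform on the unit sphere of $\mathbb R^d$, $d\ge3$, and let $\omega$ be uniform on the sphere of radius $\sqrt d$. Let $\sigma$ be the ReLU. The features are $\sigma(\langle\omega,x\rangle)$, the $d$ functions $x^{(i)}\sigma'(\langle\omega,x\rangle)$, and the constant $1$ contributed by a trainable output bias.

**Theorem 4.2.** *Let $a\ge6$ and $\lambda\le1/(12ad)$. There is $c_a>0$, depending only on $a$, such that*
$$c_a\,\frac{\mathcal N(\lambda)}d\le\mathcal M_a(\lambda)\le2\,\frac{\mathcal N(\lambda)}d .$$
*If the output bias is removed and $\lambda\ge d^{-q}$ for some $q\in\mathbb N$, then instead $c_{a,q}\,\mathcal N(\lambda)\le\mathcal M_a(\lambda)\le\mathcal N(\lambda)$.*

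**Discussion.** With the output bias, the critical number of parameters is the effective dimension, uniformly in $d$ and $\lambda$. Deleting that single parameter changes $\mathcal N(\lambda)$ by at most one, yet it multiplies the critical width by $d$ when $\lambda\ge d^{-q}$.

A gain of a factor $d$ from tangent features is known for interpolation and in high-dimensional limits (Oymak and Soltanolkotabi, 2019; Ghorbani et al., 2021; Montanari and Zhong, 2022). Theorem 4.2 gives the exact order in every dimension. Both results of this section concern the linearized network. The linearization error imposes its own width condition, which we do not study.

## 5 Illustration: Random Fourier Features

Let $\mathcal X$ be a separable Hilbert space and $\mathcal Y=\mathbb R$. Let $\omega$ be standard Gaussian, understood as an isonormal process if $\dim\mathcal X=\infty$. The features $\cos\langle\omega,x\rangle$ and $\sin\langle\omega,x\rangle$ represent the kernel $e^{-\|x-\tilde x\|^2/2}$. Write $\ell(\lambda)=\log(1/\lambda)/\log\log(1/\lambda)$.

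**Theorem 5.1.** *(i) Suppose $\|x\|\le B$ almost surely. Then, for $\lambda$ below a threshold depending only on $B$,*
$$\mathcal M_2(\lambda)\le\mathcal N(\lambda)\,e^{C\ell(\lambda)}=\mathcal N(\lambda)\,\lambda^{-o(1)},$$
*where $C$ is absolute.*

*(ii) If $x$ is uniform on $[0,1]$, then for each fixed $a\ge2$ and $\lambda\to0$,*
$$\mathcal N(\lambda)\lesssim\ell(\lambda),\qquad\log\mathcal M_a(\lambda)\simeq\ell(\lambda),\qquad\mathcal F_\infty(\lambda)=1/\lambda .$$

On bounded inputs, plain Fourier features thus need only a subpolynomial factor more than leverage-score sampling, in any dimension. For $r\le\frac12$, they attain the rate of Corollary 3.8 with $n^{b/(2r+b)+o(1)}$ features instead of $n^{1/(2r+b)}$. Part (ii) shows that the subpolynomial factor is needed. It also shows that neither $\mathcal N$ nor $\mathcal F_\infty$ has the order of the critical width.

There is no conflict with the lower bound of Avron et al. (2017). That bound concerns two-sided spectral approximation on data chosen in dependence on $\lambda$.

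## 6 Conclusion

The number of random features that a kernel needs can be read from one clipped feature.

- **Generality.** The criterion applies to every bounded feature law and input distribution, with vector-valued outputs and any $p$.
- **Sharpness.** It is necessary and sufficient, with no logarithmic loss under polynomial growth.
- **Consequences.** It reverses the dimension dependence in the feature bounds for tangent kernels on isotropic inputs. It also shows that plain Fourier sampling is nearly optimal for the Gaussian kernel on bounded inputs.

Our lower bounds concern all targets at once, or equivalently the unit ball of the RKHS. The exact threshold for a single source class with $r\ne\frac12$ remains open.

## References

- W. N. Anderson and R. J. Duffin (1969). Series and parallel addition of matrices. *J. Math. Anal. Appl.* 26.
- H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker and A. Zandieh (2017). Random Fourier features for kernel ridge regression. *ICML*; arXiv:1804.09893.
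- F. Bach (2017). On the equivalence between kernel quadrature rules and random feature expansions. *JMLR* 18.
- G. Blanchard and N. Mücke (2018). Optimal rates for regularization of statistical inverse learning problems. *Found. Comput. Math.* 18.
- A. Caponnetto and E. De Vito (2007). Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.* 7.
- Y. Chen, E. Epperly, J. Tropp and R. Webber (2022). Randomly pivoted Cholesky. arXiv:2207.06503.
- L. Defilippis, B. Loureiro and T. Misiakiewicz (2024). Dimension-free deterministic equivalents and scaling laws for random feature regression. arXiv:2405.15699.
- B. Ghorbani, S. Mei, T. Misiakiewicz and A. Montanari (2021). Linearized two-layers neural networks in high dimension. *Ann. Statist.* 49.
- S. Janson (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.
- V. Koltchinskii and S. Mendelson (2015). Bounding the smallest singular value of a random matrix without concentration. *IMRN*.
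- S. Lanthaler and N. Nelsen (2023). Error bounds for learning with vector-valued random features. *NeurIPS*.
- J. Lin and V. Cevher (2018). Optimal convergence for distributed learning with stochastic gradient methods and spectral algorithms. arXiv:1801.07226.
- A. Montanari and Y. Zhong (2022). The interpolation phase transition in neural networks. *Ann. Statist.* 50.
- M. Nguyen and N. Mücke (2024). Optimal convergence rates for neural operators. arXiv:2412.17518.
- M. Nguyen and N. Mücke (2025). Random feature approximation for general spectral methods. arXiv:2506.16283.
- M. Nguyen and N. Mücke (2026). Random features for operator-valued kernels: bridging kernel methods and neural operators. arXiv:2603.00971.
- R. I. Oliveira (2016). The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields* 166.
- S. Oymak and M. Soltanolkotabi (2019). Towards moderate overparameterization. arXiv:1902.04674.
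- N. Pagliana and L. Rosasco (2019). Implicit regularization of accelerated methods in Hilbert spaces. *NeurIPS*.
- A. Rahimi and B. Recht (2007). Random features for large-scale kernel machines. *NeurIPS*.
- A. Rudi and L. Rosasco (2017). Generalization properties of learning with random features. *NeurIPS*.
- B. Sinopoli, L. Schenato, M. Franceschetti, K. Poolla, M. Jordan and S. Sastry (2004). Kalman filtering with intermittent observations. *IEEE Trans. Automat. Control* 49.
- C. Wang (2026). On the optimality of random features under general conditions: misspecified cases and robust learning. arXiv:2610.18333.

## A Appendix

Appendix I proves the results of Sections 3 to 5. Appendix II contains the technical inequalities, and Appendix III the concentration inequalities.

We use the *parallel sum* of Anderson and Duffin (1969). For $X\succeq0$ and a boundedly invertible $H\succeq0$, it is $X:H=H-H(X+H)^{-1}H$. Equivalently,
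$$\langle h,(X:H)h\rangle=\min_w\ \langle h-w,X(h-w)\rangle+\langle w,Hw\rangle.\tag{A.1}$$
It is therefore monotone in both arguments, jointly homogeneous, and bounded by both $X$ and $H$. Since $Y:s=sY(Y+s)^{-1}$, the inequality in Definition 3.4 reads
$$\lambda+\mathbb E[A:sG]\succeq G/a.\tag{A.2}$$
We also write $Y_m=G^{-1/2}A_mG^{-1/2}$ and
$$Z=G^{-1/2}(L_M+\lambda)G^{-1/2}=P_\infty+\frac1M\sum_mY_m,\qquad\text{so that }\mathbb EZ=1.$$

### A.1 Appendix I

**Proof of Theorem 3.5(i).** Only a lower bound on $L_M$ is needed. Such bounds can hold without concentration (Koltchinskii and Mendelson, 2015; Oliveira, 2016). We add the features one at a time, moving from coarse scales to fine ones.

Call a deterministic, boundedly invertible $H\succeq0$ a *certificate at time $j$* if
$$\mathbb E\Big(\lambda+\frac1M\sum_{m\le j}A_m\Big)^{-1}\preceq H^{-1}.$$
Any smaller boundedly invertible positive operator is then a certificate as well. By Proposition A.2(i), $H+\mathbb E[(A/M):H]$ is a certificate at time $j+1$.

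Let $k_0\ge1$ be the number of terms in $\overline{\mathcal M}_a(\lambda)$, so that $\|L\|<2^{k_0}\lambda$. Put
$$t_k=2^k\lambda,\qquad s_k=\mathcal M_a(t_k),\qquad\gamma_k=\frac{4^{-k}}{4a},$$
$$J_k=\Big\lceil\max\big\{\tfrac3{16}4^{-k}M,\ 3as_k\big\}\Big\rceil,\qquad\eta_k=\frac{3\cdot4^{-k}}{16J_k}.$$
Then $\eta_k\le1/M$ and $\eta_ks_k\le\gamma_{k+1}$. Since $\gamma_{k_0}\|L\|\le\lambda/8$, the operator $\gamma_{k_0}L+\frac78\lambda$ is a certificate at time $0$.

We run the stages $k=k_0-1,\dots,0$, and stage $k$ uses $J_k$ features. Suppose that during stage $k$ we hold a certificate $H=\gamma L+\beta$ with $\gamma\ge\gamma_{k+1}$ and $\beta\ge\lambda/2$. As $\gamma_{k+1}t_k\le\lambda/2$, we have $H\succeq\gamma_{k+1}(L+t_k)$. Monotonicity, homogeneity and (A.2) at level $t_k$ give
$$\mathbb E[(A/M):H]\succeq\eta_k\,\mathbb E[A:s_k(L+t_k)]\succeq\eta_k(L/a-t_k).$$
Hence $(\gamma+\eta_k/a)L+(\beta-\eta_kt_k)$ is a certificate at the next time.

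Over stage $k$, the coefficient $\gamma$ grows from $\gamma_{k+1}$ to $\gamma_{k+1}+J_k\eta_k/a=\gamma_k$, and $\beta$ drops by $\frac3{16}2^{-k}\lambda$. The total drop is at most $\frac38\lambda$, so $\beta\ge\lambda/2$ throughout. The number of features used is
$$\sum_kJ_k\le\frac M4+(3a+1)\overline{\mathcal M}_a(\lambda)\le M .$$
The unused features only decrease the inverse. Thus $L/(4a)+\lambda/2$, and with it $G/(4a)$, is a certificate at time $M$. This says $\mathbb EP_M\preceq4aP_\infty$. ∎

**Proof of Theorem 3.5(ii).** The hypothesis says $\mathbb EZ^{-1}\preceq a$. Fix a unit vector $v$ and put
$$B=\mathbb E[Y:M],\qquad\beta=\langle v,Bv\rangle,\qquad\eta=\langle v,P_\infty v\rangle+\beta\le1.$$
We perturb $v$ so that it avoids each sampled feature. Let
$$w_m=-Y_m(Y_m+M)^{-1}v,\qquad u=v+\sum_mw_m .$$
Spectral calculus gives
$$\langle v+w_1,Y_1(v+w_1)\rangle+M\|w_1\|^2=\langle v,(Y_1:M)v\rangle .$$
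Moreover $M\mathbb Ew_1=-Bv$, and $\|Bv\|^2\le\beta$ because $0\preceq B\preceq1$. Proposition A.2(ii) now yields
$$\mathbb E\langle u,Zu\rangle\le2\langle v,P_\infty v\rangle+4\beta\le4\eta .$$
Also $\mathbb E\langle v,u\rangle=1-\beta\ge1-\eta$. By the Cauchy–Schwarz inequality,
$$(1-\eta)^2\le\mathbb E\langle v,Z^{-1}v\rangle\,\mathbb E\langle u,Zu\rangle\le4a\eta .$$
So $\eta\ge1/(4a+2)\ge1/(6a)$. Since $v$ was arbitrary, $s=M$ satisfies Definition 3.4 with tolerance $6a$. ∎

**Proof of Theorem 3.6.** Let $v=G^{-1/2}g$ and $\xi=(Z-1)v$. Since $(Z-1)Z^{-1}(Z-1)=Z-2+Z^{-1}$,
$$\mathbb E\mathcal R_M(g)-\mathcal R_\infty(g)=\lambda\,\mathbb E\langle\xi,Z^{-1}\xi\rangle.\tag{A.3}$$
Put $w_m=(Y_m+M)^{-1}(Y_m-\mathbb EY)v$ and $W=\sum_mw_m$. Then
$$\delta:=\mathcal D_M(g)/\lambda=\mathbb E\langle w_1,Y_1w_1\rangle+M\,\mathbb E\|w_1\|^2 .$$
The vector $(Y_1+M)w_1$ is centered. Together with $\mathbb EY\preceq1$, this gives
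$$M^2\|\mathbb Ew_1\|^2=\|\mathbb EY_1w_1\|^2\le\mathbb E\langle w_1,Y_1w_1\rangle .$$
Consequently
$$M\,\mathbb E\|w_1\|^2+M^2\|\mathbb Ew_1\|^2\le\delta.\tag{A.4}$$

*Lower bound.* We have $\xi=\frac1M\sum_m(Y_m+M)w_m$, a sum of independent centered terms. Hence $\mathbb E\langle\xi,W\rangle=\delta$. Proposition A.2(ii), applied with the zero vector, and (A.4) give $\mathbb E\langle W,ZW\rangle\le4\delta$. By Cauchy–Schwarz, $\mathbb E\langle\xi,Z^{-1}\xi\rangle\ge\delta/4$.

*Upper bound.* Split the indices into two sets $I_1,I_2$, each of size at least $M/3$. Put $B_i=\frac1M\sum_{m\in I_i}A_m$ and $W_i=\sum_{m\in I_i}w_m$. Theorem 3.5(i), applied to each set, gives
$$(L_M+\lambda)^{-1}\preceq(B_i+\lambda)^{-1},\qquad\mathbb E(B_i+\lambda)^{-1}\preceq12a\,G^{-1}.\tag{A.5}$$
The vector $W_1$ is independent of $B_2$, and $W_2$ of $B_1$. So (A.4) and (A.5) give $\mathbb E\langle W_i,Z^{-1}W_i\rangle\le12a\delta$.

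Now write $\xi=\xi_0+W_1+W_2$ with $\xi_0=\frac1M\sum_mY_mw_m$. For every vector $u$,
$$\langle u,\xi_0\rangle^2\le\langle u,Zu\rangle\cdot\frac1M\sum_m\langle w_m,Y_mw_m\rangle .$$
Taking $u=Z^{-1}\xi_0$ shows $\mathbb E\langle\xi_0,Z^{-1}\xi_0\rangle\le\delta$. The triangle inequality gives $\mathbb E\langle\xi,Z^{-1}\xi\rangle\le(1+2\sqrt{12a})^2\delta\le60a\delta$. ∎

We record two consequences of (A.3). First, $\mathbb EP_M\succeq P_\infty$, so $\mathcal N_M:=\operatorname{tr}(1-P_M)$ has mean at most $\mathcal N(\lambda)$. Second, $(P_M-P_\infty)g=-P_M(L_M-L)G^{-1}g$ and $P_M^2\preceq P_M$. Under the condition of Theorem 3.6, this gives
$$\mathbb E\|(P_M-P_\infty)g\|^2\le\lambda\,\mathbb E\langle\xi,Z^{-1}\xi\rangle\le60a\,\mathcal D_M(g).\tag{A.6}$$

**Remark A.1.** Under the same condition, let $\delta(t)$ be the value of $\delta$ at level $t$. Suppose $\delta(\varrho\lambda)\le\delta(\lambda)/(480a)$ for some $1<\varrho\le\|L\|/\lambda$. Applying Theorem 3.6 at both levels gives
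$$\frac{\varrho-1}\lambda\,\mathbb E\|P_Mg\|^2\ge\mathbb E\big\langle g,\big[(L_M+\lambda)^{-1}-(L_M+\varrho\lambda)^{-1}\big]g\big\rangle\ge\frac{\delta(\lambda)}8 .$$
So the squared bias $\mathbb E\|P_Mg\|^2$ of population Tikhonov regularization is at least $\mathcal D_M(g)/(8\varrho)$.

**Proof of Theorem 3.7.** Write $g=g_\rho$, $\Sigma_\lambda=\Sigma+\lambda$ and $\hat\Sigma_\lambda=\hat\Sigma+\lambda$. We first condition on the features. By Proposition A.6, the event
$$\Omega_0=\big\{\|\Sigma_\lambda^{-1/2}(\hat\Sigma-\Sigma)\Sigma_\lambda^{-1/2}\|\le\tfrac1{32}\big\}$$
has probability at least $1-n^{-2}$. It depends only on the inputs. We always have $\|\theta_\lambda\|\le D\lambda^{-1/2}\|y\|_n$, and $\kappa^2/\lambda\le n$. So the complement of $\Omega_0$ contributes $O(Q^2/n)$ to each upper bound.

For a fixed $\theta^*$, put $e=g-S\theta^*$, $\varepsilon_j=y_j-g(x_j)$ and $r_\lambda(t)=1-t\phi_\lambda(t)$. We use the standard decomposition
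$$\theta_\lambda-\theta^*=\phi_\lambda(\hat\Sigma)\hat S^*(\varepsilon+e)-r_\lambda(\hat\Sigma)\theta^* .$$
On $\Omega_0$ we have $\Sigma_\lambda\preceq2\hat\Sigma_\lambda$. In addition,
$$\|\hat\Sigma_\lambda^{-1/2}\hat S^*\|\le1,\qquad\mathbb E\|e\|_n^2=\|e\|^2,\qquad\mathbb E\|\Sigma_\lambda^{-1/2}\hat S^*\varepsilon\|^2\le Q^2\mathcal N_M/n .$$
Therefore
$$\mathbb E\,1_{\Omega_0}\|\Sigma_\lambda^{1/2}(\theta_\lambda-\theta^*)\|^2\lesssim\|e\|^2+\frac{Q^2\mathcal N_M}n+\mathbb E\,1_{\Omega_0}\|\hat\Sigma_\lambda^{1/2}r_\lambda(\hat\Sigma)\theta^*\|^2.\tag{A.7}$$

*Upper bounds in (i) and (ii).* Let $\theta^*$ attain $\mathcal R_M(g)$. Then
$$\|g-S\theta_\lambda\|^2+\lambda\|\theta_\lambda\|^2\le2\mathcal R_M(g)+2\|\Sigma_\lambda^{1/2}(\theta_\lambda-\theta^*)\|^2 .$$
The last term of (A.7) is at most $c_{1/2}^2\lambda\|\theta^*\|^2$. Averaging over the features proves (i).

By Proposition A.4, (A.7) holds for each gradient descent iterate with $D=2$. The average of its last term over $k<T$ is at most $2\lambda\|\theta^*\|^2$. This proves the upper bound in (ii).

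*Lower bound in (ii).* Let $\bar\theta_k$ be the mean of $\theta_k$ given the inputs, which is gradient descent run on the labels $g(x_j)$. Put
$$e_T=\frac1T\sum_{k<T}\mathbb E\|g-S\bar\theta_k\|^2,\qquad\hat e_T=\frac1T\sum_{k<T}\|g-S\bar\theta_k\|_n^2 .$$
Let $\hat q=\lambda\langle g,(\hat S\hat S^*+\lambda)^{-1}g\rangle_n$. Proposition A.4 gives $\hat e_T\ge\hat q/2$ and $\lambda\|\bar\theta_k\|^2\le2\hat q$. Hence $\lambda\|\bar\theta_k\|^2\le4\hat e_T$ for all $k<T$.

Let $\theta^\circ$ minimize $F(\theta)=\|g-S\theta\|^2+\frac\lambda{32}\|\theta\|^2$. Then
$$F(\theta)-F(\theta^\circ)=\|(\Sigma+\tfrac\lambda{32})^{1/2}(\theta-\theta^\circ)\|^2 .$$
On $\Omega_0$ we have $\hat\Sigma\preceq2(\Sigma+\frac\lambda{32})$, and so
$$\|g-S\bar\theta_k\|_n^2\le2\|g-S\theta^\circ\|_n^2+4\big(F(\bar\theta_k)-F(\theta^\circ)\big).$$
The right side is nonnegative and has mean at most $4\mathbb EF(\bar\theta_k)$. Off $\Omega_0$ we use $\hat e_T\le\|g\|_n^2\le Q^2$. Thus
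$$\mathbb E\hat e_T\le4e_T+\tfrac12\mathbb E\hat e_T+Q^2n^{-2}.$$
It follows that $\mathcal R_M(g)\le e_T+4\mathbb E\hat e_T\le33e_T+8Q^2n^{-2}$. By Jensen's inequality, the mean of $e_T$ over the features is at most $\mathcal E_T$.

*Part (iii).* Let $k=\lceil r\rceil$ and $\theta^*=S^*(L_M+\lambda)^{-1}\sum_{j<k}P_M^jg$. Put $U=\lambda\Sigma_\lambda^{-1}$ and $\hat U=\lambda\hat\Sigma_\lambda^{-1}$. Spectral calculus gives
$$e=P_M^kg,\qquad\lambda\|\theta^*\|^2\le k^2\mathcal R_M(g),\qquad\lambda\|U^{k-1/2}\theta^*\|^2\le k^2\|e\|^2 .$$
The last norm in (A.7) is at most $c_k\lambda^{1/2}\|\hat U^{1/2}\hat U^{k-1}\theta^*\|$. Telescope $\hat U^{k-1}-U^{k-1}$, using $\hat U-U=\hat\Sigma_\lambda^{-1}(\Sigma-\hat\Sigma)U$. On $\Omega_0$ this bounds the norm by a constant times
$$\|e\|+\sum_{j=1}^{k-1}\|\Sigma_\lambda^{-1/2}(\Sigma-\hat\Sigma)U^j\theta^*\|.$$
Each summand has second moment at most $\kappa^2\|\theta^*\|^2\mathcal N_M/n$. Given the features, the risk is therefore at most a constant times
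$$\|P_M^kg\|^2+\frac{1+\mathcal N_M+\mathcal N_M\mathcal R_M(g)/\lambda}n .$$

It remains to average over the features. Telescoping gives
$$\|P_M^kg\|\le\|P_\infty^kg\|+\sum_{j<k}\|(P_M-P_\infty)P_\infty^jg\| .$$
Here $\|P_\infty^kg\|\le R\lambda^r$, and each $P_\infty^jg$ satisfies the same source condition as $g$. So (A.6) gives $\mathbb E\|P_M^kg\|^2\lesssim\lambda^{2r}+\mathcal D_{M,r}$.

Finally, $\mathcal N_M\le\sum_{i=1,2}\operatorname{tr}B_i(B_i+\lambda)^{-1}$, and each trace has mean at most $\mathcal N(\lambda)$. Against the $i$-th trace, bound $\mathcal R_M(g)$ by (A.5) with the other index set. Independence yields
$$\mathbb E[\mathcal N_M\mathcal R_M(g)]/\lambda\le24a\,\mathcal N(\lambda)\langle g,G^{-1}g\rangle\le24aR^2\kappa^{4r-2}\mathcal N(\lambda).\qquad∎$$

**Proof of Corollary 3.8.** Since $2r+b>1$, Theorem 3.7 applies for large $n$, and $V\lesssim\lambda^{2r}$. For $r\le\frac12$ we have $\mathcal R_\infty(g_\rho)\le R^2\lambda^{2r}$. Together with Theorem 3.5(i), this proves (i). Part (ii) follows from Theorem 3.7(iii).

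In (iii), either hypothesis gives $\mathbb E\mathcal R_M(L^{1/2}h)\le(33a+1)\lambda$ for all $\|h\|\le1$, once $8Q^2n^{-2}\le\lambda$. Put $X=\mathbb E(L_M+\lambda)^{-1}$. Then $\|X^{1/2}LX^{1/2}\|\le33a+1$ and $\lambda\|X\|\le1$. Hence $X\preceq34a\,G^{-1}$, and Theorem 3.5(ii) applies. ∎

**Proof of Proposition 4.1.** Let $A'\preceq A$ be the contribution of the $d$ derivative features. Its norm equals that of their Gram matrix, so $\|A'\|\le\tau^2\|C_J\|$.

For $h\in L^2$, the function $F(\omega)=\langle h,\sigma(\langle\omega,J\rangle)\rangle$ is odd and hence centered. The Poincaré inequality (Appendix III) gives
$$\mathbb EF^2\le\mathbb E\|\nabla F\|^2=\tau^{-2}\langle h,\mathbb EA'h\rangle .$$
Thus $L\preceq(1+\tau^{-2})\mathbb EA'$, and Proposition A.3(ii) applies. ∎

**Proof of Theorem 4.2.** Put $\zeta=\langle\omega,x\rangle$ and let $e_1,\dots,e_{d-1}$ be an orthonormal basis of $\omega^\perp$. Rotating the derivative features and using $\zeta\sigma'(\zeta)=\sigma(\zeta)$, we get
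$$A=1\otimes1+\psi\otimes\psi+A^{\rm t},\qquad A^{\rm t}=\sum_{j<d}t_j\otimes t_j,$$
where $\psi=\sqrt{1+1/d}\,\sigma(\zeta)$ and $t_j=\langle e_j,x\rangle\sigma'(\zeta)$. Note that $\operatorname{tr}L=2$, so $\mathcal N=\mathcal N(\lambda)\le2/\lambda$.

*Spectra.* Let $\alpha_l$, $\beta_l$ and $\mu_l$ be the eigenvalues of $\mathbb E\,\psi\otimes\psi$, $\mathbb EA^{\rm t}$ and $L$ on the space $H_l$ of spherical harmonics of degree $l$. For $h\in H_l$, the Funk–Hecke formula shows that $\omega\mapsto\langle h,\sigma(\zeta)\rangle$ is a harmonic of degree $l$. Its tangential derivatives are $\langle h,t_j\rangle$. Hence
$$\beta_l=\frac{l(l+d-2)}{d+1}\,\alpha_l\ge\frac l2\,\alpha_l .$$
The odd part of $\sigma(\zeta)$ is $\zeta/2$, so $\mu_1\ge\alpha_1\ge1/(4d)\ge3a\lambda$. In particular $\mathcal N\ge18d/19$.

The density of $\zeta$ on $[-1,1]$ is bounded below by an absolute constant, and $\sigma$ is not a polynomial there. So for each $q$, uniformly in $d$,
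$$\sum_{l>q}\alpha_l\dim H_l\ge c_q>0.\tag{A.8}$$

*Symmetry.* Put $N_{\rm t}=\operatorname{tr}(G^{-1}\mathbb EA^{\rm t})$ and $N'=\sum_{l\ge1}\alpha_l\dim H_l/(\mu_l+\lambda)$. The operator $G$ commutes with the orthogonal maps that fix $\omega$. Hence the vectors $G^{-1/2}t_j$ are orthogonal to each other, to $G^{-1/2}\psi$ and to $G^{-1/2}1$. Each has squared norm $N_{\rm t}/(d-1)$.

*Upper bound.* The operator $A'=1\otimes1+A^{\rm t}$ has $\mathbb EA'\succeq L/3$. Its leverage operator has norm at most $1\vee\mathcal N/(d-1)\le2\mathcal N/d$. Apply Proposition A.3(ii).

*Lower bound.* Let $s$ satisfy (A.2). By the orthogonality above, $A:sG$ is the sum of $A^{\rm t}:sG$ and $(1\otimes1+\psi\otimes\psi):sG$. Test (A.2) on a unit vector of $H_l$ with $l\ge1$. For the second summand, restrict (A.1) to $w\perp1$. This gives
$$\frac{\mu_l}a\le\lambda+\beta_l\,\frac{s(d-1)}{N_{\rm t}}+\alpha_l\min\Big\{1,\frac s{N'}\Big\}.$$
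If $s(d-1)\ge N_{\rm t}/(3a)$, we are done, because $N_{\rm t}\ge(\mathcal N-1)/3\ge\mathcal N/6$.

Otherwise, every $l\ge1$ with $\mu_l\ge3a\lambda$ satisfies $\alpha_l\min\{1,s/N'\}\ge\mu_l/(3a)$. The case $l=1$ gives $s\ge N'/(3a)$. Since $\mu_l\ge l\alpha_l/2$, we also find $\mu_l<3a\lambda$ for all $l>6a$. By (A.8), $N'\ge c_{6a}/((3a+1)\lambda)\gtrsim\mathcal N$. So in this case $s\gtrsim\mathcal N$, with a constant depending only on $a$.

*No output bias.* The trace of $Y$ is constant and equal to $\mathcal N$, so (3.1) gives the upper bound. Testing (A.2) on the constant function gives $\alpha_0/a\le\lambda+\alpha_0s/N'$. From $\mathbb E\zeta^2=1$ and $\mathbb E\zeta^4\le3$ we get $\alpha_0\ge(\mathbb E|\zeta|)^2/4\ge\frac1{12}\ge2a\lambda$. Thus $s\ge N'/(2a)$.

For $l>q$ we have $\dim H_l\ge(d-1)^q/q!$, and so $\mu_l\le2/\dim H_l\le C_q\lambda$. By (A.8), $N'\gtrsim1/\lambda\gtrsim\mathcal N$, with constants depending only on $q$. ∎

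**Proof of Theorem 5.1.** For $h\in L^2$, put $F(\omega)=\int h(x)e^{i\langle\omega,x\rangle}d\rho_X(x)$. Then $\langle h,Ah\rangle=|F|^2$.

*(i)* Let $k\ge1$ be minimal with $B^{2k}/k!\le\lambda/16$. Then $k=(1+o(1))\ell(\lambda)$. The component of $e^{i\langle\omega,x\rangle}$ in the $j$-th Wiener chaos has squared norm $e^{-\|x\|^2}\|x\|^{2j}/j!$. The sum of these over $j\ge k$ is a Poisson tail, and is at most $B^{2k}/k!$.

Hence $F=F_1+F_2$, where $F_1$ has degree less than $k$ and
$$\mathbb E|F_1|^2\le\langle h,Lh\rangle,\qquad\mathbb E|F_2|^2\le\lambda\|h\|^2/16 .$$
Let $s_0=256\cdot9^k\mathcal N(\lambda)$ and $E=\{\|Y\|>s_0\}$. Markov's inequality gives $\pi(E)\le9^{-k}/256$. By Cauchy–Schwarz and hypercontractivity (Appendix III),
$$\mathbb E|F|^21_E\le2\cdot3^k\pi(E)^{1/2}\langle h,Lh\rangle+\frac\lambda8\|h\|^2\le\frac18\langle h,Gh\rangle .$$
Thus $\mathbb E[Y1_E]\preceq\frac18$. With $s=3s_0$,
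$$1-P_\infty-\mathbb E[Y:s]=\mathbb E[Y^2(Y+s)^{-1}]\preceq\tfrac18+\tfrac13<\tfrac12 .$$
So $\mathcal M_2(\lambda)\le768\cdot9^k\mathcal N(\lambda)$.

*(ii)* The Taylor series of $e^{x\tilde x}$ writes $L$ as a positive operator of rank $k$ plus a positive operator of trace at most $1/k!$. So $\mathcal N(\lambda)\lesssim\ell(\lambda)$, and (i) gives $\log\mathcal M_a(\lambda)\lesssim\ell(\lambda)$. As $|\omega|\to\infty$, both features tend weakly to zero. Since $1-P_\infty$ is compact, $\lambda\operatorname{tr}Y\to1$, and so $\mathcal F_\infty(\lambda)=1/\lambda$.

For the lower bound, now let $k$ be maximal with $k^{-3k}\ge\lambda$, so that $k\simeq\ell(\lambda)$. With $\epsilon=1/(k+1)$, take
$$h=\sum_{j=0}^k(-1)^j\binom kj1_{[j\epsilon,(j+1)\epsilon)},\qquad|F(\omega)|=\frac{|2\sin(\epsilon\omega/2)|^{k+1}}{|\omega|}.$$
Then $|F|\le\epsilon^{k+1}|\omega|^k$ everywhere, and $|F|\ge(\epsilon/2)^{k+1}|\omega|^k$ for $|\omega|\le k+1$.

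For large $k$, the interval $[\sqrt k,\sqrt k+1]$ has Gaussian measure at least $e^{-k}$. Using also $\|h\|^2\le4^k$, we get
$$\langle h,Lh\rangle\ge(\epsilon/2)^{2k+2}(k/e)^k\ge k^{-2k}\|h\|^2 .$$
On $\{|\omega|\le\sqrt k/4\}$ we therefore have $|F|^2\le4(e/4)^k\langle h,Lh\rangle$. The complement has probability at most $2e^{-k/32}$, and there we use $A:sG\preceq sG$. Testing (A.2) on $h$ gives
$$1/a\le k^{-k}+4(e/4)^k+2se^{-k/32}.$$
Hence $s\ge e^{k/32}/(4a)$ for small $\lambda$. ∎

### A.2 Appendix II

The concavity argument in the first part of the next proposition comes from Kalman filtering with random observations (Sinopoli et al., 2004). A similar argument is used by Chen et al. (2022).

**Proposition A.2.** *(i) Let $X\succeq0$ and $\Gamma\succeq\lambda$ be independent bounded random operators. Let $H\succeq0$ be deterministic and boundedly invertible, with $\mathbb E\Gamma^{-1}\preceq H^{-1}$. Then*
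$$\mathbb E(\Gamma+X)^{-1}\preceq(H+\mathbb E[X:H])^{-1}.$$

*(ii) Let $v$ be fixed, let $w_m=w(Y_m)$ for a bounded measurable map $w$, and let $u=v+\sum_mw_m$. Then*
$$\tfrac12\mathbb E\langle u,Zu\rangle\le\langle v,P_\infty v\rangle+\mathbb E\langle v+w_1,Y_1(v+w_1)\rangle+M\mathbb E\|w_1\|^2+M^2\|\mathbb Ew_1\|^2 .$$

*Proof.* (i) We have
$$\langle f,(\Gamma+X)^{-1}f\rangle=\min_c\ \|c\|^2+\langle f-X^{1/2}c,\Gamma^{-1}(f-X^{1/2}c)\rangle .$$
This is a minimum of increasing affine functions of $\Gamma^{-1}$. Conditioning on $X$ therefore gives
$$\mathbb E(\Gamma+X)^{-1}\preceq\mathbb E(H+X)^{-1}=H^{-1}-H^{-1}\mathbb E[X:H]H^{-1}.$$
Conclude with $1-B\preceq(1+B)^{-1}$ for $B=H^{-1/2}\mathbb E[X:H]H^{-1/2}$.

(ii) Let $W=\sum_mw_m$ and $W'=W-w_1$. By exchangeability,
$$\mathbb E\langle u,Zu\rangle=\mathbb E\langle u,P_\infty u\rangle+\mathbb E\langle u,Y_1u\rangle .$$
Split $u=v+W$ in the first term and $u=(v+w_1)+W'$ in the second, each at the cost of a factor two. Since $W'$ is independent of $Y_1$, we have $\mathbb E\langle W',Y_1W'\rangle=\mathbb E\langle W',(1-P_\infty)W'\rangle$.

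For $B\succeq0$, both $\mathbb E\langle W,BW\rangle$ and $\mathbb E\langle W',BW'\rangle$ are at most $M\mathbb E\langle w_1,Bw_1\rangle+M^2\langle\mathbb Ew_1,B\,\mathbb Ew_1\rangle$. Add these bounds for $B=P_\infty$ and $B=1-P_\infty$. ∎

**Proposition A.3.** *(i) $\mathcal M_a(\lambda)$ is nonincreasing in $a$ and in $\lambda$.*

*(ii) Suppose $0\preceq A'\preceq A$, $\mathbb EA'\succeq L/c$ with $c\ge1$, and $\|G^{-1/2}A'G^{-1/2}\|\le s$ almost surely. Then $\mathcal M_{2c}(\lambda)\le1\vee s$.*

*(iii) The bounds (3.1) hold.*

*Proof.* (i) Increasing $a$ weakens (A.2). Increasing $\lambda$ by $t$ raises the left side of (A.2) by at least $t$ and the right side by $t/a$.

(ii) We have $A:sG\succeq A':sG\succeq A'/2$, and $\lambda+L/(2c)\succeq G/(2c)$.

(iii) The upper bound is (ii) with $A'=A$. By continuity in $s$, it also shows that the minimum in Definition 3.4 exists. For the lower bound, $\operatorname{tr}\mathbb E[Y:s]\le sp$, because $Y$ has rank at most $p$. If $s$ is admissible, every eigenvector of $L$ with eigenvalue at least $2a\lambda$ contributes at least $1/(2a)$ to this trace. ∎

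**Proposition A.4.** *Let $0\le\alpha t\le1$, $\lambda=1/(\alpha T)$ and $\phi_k(t)=\alpha\sum_{j<k}(1-\alpha t)^j$. For $k\le T$ we have $t\phi_k(t)\le1$ and $(t+\lambda)\phi_k(t)\le2$. Moreover*
$$\frac\lambda{2(t+\lambda)}\le\frac1T\sum_{k<T}(1-\alpha t)^{2k}\le\frac{2\lambda}{t+\lambda}.$$

*Proof.* The first claims follow from $0\le\phi_k(t)\le\min\{1/t,1/\lambda\}$. With $u=\alpha t>0$, the average equals $(1-(1-u)^{2T})/(Tu(2-u))$. It is at most $\min\{1,1/(Tu)\}$. It is at least $1/(1+2Tu)$, because $(1-u)^{2T}\le1/(1+2Tu)$. Finally $Tu=t/\lambda$. The case $t=0$ is immediate. ∎

**Proposition A.5.** *For $r\in[\frac12,1]$ we have $\mathcal D_{M,r}\le\kappa^2(\lambda\mathcal N(\lambda))^{2r-1}/M$. For $r>1$ we have $\mathcal D_{M,r}\le\kappa^{4r-2}\lambda\mathcal N(\lambda)/M$.*

*Proof.* With $B=\mathbb E[\|Y\|A]$ and $z=G^{-1}g$,
$$\mathcal D_M(g)\le\frac\lambda M\,\mathbb E\|G^{-1/2}Az\|^2\le\frac\lambda M\langle z,Bz\rangle .$$
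We have both $B\preceq\kappa^2\mathcal N(\lambda)$ and $B\preceq\kappa^2L/\lambda$. For $r>1$, use the first bound and $\|z\|\le\kappa^{2r-2}$. For $r\in[\frac12,1]$, operator monotonicity of $t^{2-2r}$ gives
$$B\preceq(\kappa^2\mathcal N(\lambda))^{2r-1}B^{2-2r}\preceq\kappa^2\mathcal N(\lambda)^{2r-1}(L/\lambda)^{2-2r},$$
and $\|L^{1-r}z\|\le1$. ∎

### A.3 Appendix III

We use three published inequalities.

- **Poincaré.** Let $\omega$ be standard Gaussian, or uniform on the unit sphere of $\mathbb R^d$ with $d\ge2$. Then $\operatorname{Var}F(\omega)\le\mathbb E\|\nabla F(\omega)\|^2$ for $F\in C^1$.

- **Hypercontractivity** (Janson, 1997, Chapter 5). If $F$ lies in the sum of the Wiener chaoses of order at most $k$, then $(\mathbb E|F|^4)^{1/2}\le3^k\,\mathbb E|F|^2$.

- **Operator Bernstein** (Lin and Cevher, 2018, Lemma 26). Let $X_1,\dots,X_n$ be i.i.d. centered self-adjoint Hilbert–Schmidt operators. Suppose $\|X_1\|\le B$ and $\mathbb EX_1^2\preceq\mathcal V$, with $\mathcal V$ of trace class. Then, with probability at least $1-\delta$,
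$$\Big\|\frac1n\sum_jX_j\Big\|\le\frac{2B\beta}{3n}+\sqrt{\frac{2\|\mathcal V\|\beta}n},\qquad\beta=\log\frac{4\operatorname{tr}\mathcal V}{\|\mathcal V\|\delta}.$$

**Proposition A.6.** *Let $n\ge2$ and $n\lambda\ge C_0\kappa^2\log n$, with $C_0$ a large absolute constant. Then for every draw of the features, $\Omega_0$ has probability at least $1-n^{-2}$.*

*Proof.* Take $X_j=\Sigma_\lambda^{-1/2}(\Phi(x_j)^*\Phi(x_j)-\Sigma)\Sigma_\lambda^{-1/2}$ and $B=\kappa^2/\lambda\in[1,n]$. Let $\mathcal V=B(\Sigma\Sigma_\lambda^{-1}+e\otimes e)$ for any unit vector $e$. Then $\|X_j\|\le B$ and $\mathbb EX_j^2\preceq\mathcal V$. Moreover $B\le\|\mathcal V\|\le2B$ and $\operatorname{tr}\mathcal V\le B(B+1)$. For $\delta=n^{-2}$ we get $\beta\le6\log n$, and the Bernstein bound is at most $1/32$. ∎
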